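# THE EXACT COST OF ELICITATION IN THE DECOUPLING OF LINKAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linkage problem that is not monotone can still be solved through decoupled proximal subproblems if strong monotonicity, with modulus $\sigma$, can be elicited at some level $e$. We determine exactly the least worst-case distance to the primal solution that a deterministic method can guarantee after $N$ rounds of such subproblems, in spaces of sufficiently high dimension. The same is done for elicited strong convexity, with subproblems solved by minimization. In both cases an accelerated form of Rockafellar's progressive decoupling algorithm attains the bound. For $e\ge2\sigma$, initial primal and dual errors at most $R_x$ and $R_y$, and accuracy $\varepsilon\le R_x/2$, the number of rounds has order $\kappa\log(R_x/\varepsilon)+R_y/(\sigma\varepsilon)$, where $\kappa=e/\sigma$ for monotonicity and $\kappa=\sqrt{e/\sigma}$ for convexity. The exact values persist for splitting problems in the limit of many components. By contrast, under elicited strong monotonicity the original algorithm has worst-case error of order $N^{-1/4}$ for every fixed proximal parameter.

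**Keywords:** *linkage problems, progressive decoupling, progressive hedging, elicitable monotonicity, elicitable convexity, splitting, lower complexity bounds, acceleration*

## 1 Introduction

The progressive decoupling algorithm of Rockafellar [12] carries the method of partial inverses [14] and the progressive hedging algorithm [13] over to problems without monotonicity or convexity. It requires only that those properties appear once violations of the linkage constraint are penalized heavily enough. The penalty may have to be large, and the proximal parameter has to be larger still. How much computation does that cost? Is the cost a feature of the algorithm, or would every decoupling method have to pay it? We answer these questions exactly when the elicited property is strong.

Let $H$ be a real Hilbert space, $S$ a closed subspace, and $P$ and $P^\perp$ the projections on $S$ and $S^\perp$. The *linkage problem* for $T:H\rightrightarrows H$ is to

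$$\text{find } \bar x\in S \text{ and } \bar y\in S^\perp \text{ with } \bar y\in T(\bar x). \tag{1.1}$$

Fix a level $e\ge0$ and a modulus $\sigma>0$, and put

$$Q=\sigma I-eP^\perp .$$

Two classes of problems will be treated side by side.

- In the *operator case*, $T-Q$ is maximal monotone.
- In the *optimization case*, $T=\partial\varphi$, where $\varphi(x)-\frac12\langle x,Qx\rangle$ is proper, lower semicontinuous and convex.

In the language of [12], strong monotonicity or strong convexity is elicited globally at level $e$. The component $\bar x$ of a solution is then unique.

For a fixed $r>e$, progressive decoupling passes from $(x^\nu,y^\nu)\in S\times S^\perp$ to the next pair by

$$0\in T(\hat x)-y^\nu+r(\hat x-x^\nu),\qquad x^{\nu+1}=P\hat x,\qquad y^{\nu+1}=y^\nu-(r-e)P^\perp\hat x. \tag{1.2}$$

Its subproblems add to $T$ only a constant and a multiple of $I$, so they inherit whatever separability $T$ has. We take that as the defining feature of the methods with which it is to be compared.

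**Definition 1: decoupling methods.** *A query is a pair $(r,w)\in\mathbb R\times H$. In the operator case its answer is the solution $x$ to*

$$w\in T(x)+rx. \tag{1.3}$$

*In the optimization case its answer is the local minimizer $x$, with finite value, of*

$$\varphi(x)-\langle w,x\rangle+\tfrac r2\|x\|^2, \tag{1.4}$$

*together with $\varphi(x)$. If there is not exactly one such $x$, the answer is a report of failure. An $N$-round decoupling method is a deterministic rule that submits finitely many queries in each of $N$ rounds, on the basis of the answers from earlier rounds, and then puts out a point of $H$.*

The method knows $S$, $e$ and $\sigma$, and all computation between rounds is free. It is also given $x^0\in S$, $y^0\in S^\perp$ and $R_x,R_y>0$, with the promise that some solution satisfies

$$\|\bar x-x^0\|\le R_x,\qquad \|\bar y-y^0\|\le R_y. \tag{1.5}$$

Its worst-case error is the supremum, over the problems of the class satisfying (1.5), of the distance from its output to $\bar x$. Let $\varepsilon_N=\varepsilon_N(e,R_x,R_y)$ be the infimum of that error over all $N$-round decoupling methods.

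The value of $\varepsilon_N$ is governed by a scalar recursion. Starting from any $b_0>0$, let $b_\nu>b_{\nu-1}$ solve

$$(b_\nu-b_{\nu-1})^2\left[\frac1{4\sigma^2}+\frac{e}{\sigma(b_\nu^2-c_\nu^2)}\right]=1,\qquad 
c_\nu=\begin{cases}b_{\nu-1}&\text{in the operator case,}\\ b_0&\text{in the optimization case.}\end{cases} \tag{1.6}$$

There is exactly one such $b_\nu$, by Lemma 1 below. Define further

$$s_\nu=\frac{b_\nu^2-c_\nu^2}{4\sigma},\qquad t_\nu=s_\nu+e,\qquad r_\nu=t_\nu-\sigma,\qquad \theta_\nu=\frac{b_\nu^2-b_{\nu-1}^2}{b_\nu^2-c_\nu^2},\qquad \tau_\nu=\theta_\nu t_\nu. \tag{1.7}$$

**Accelerated Decoupling Algorithm.** *Choose $b_0>0$ and set $\hat x^0=x^0$. For $\nu=1,2,\dots$, let $\hat x^\nu$ be the answer to the query $(r_\nu,w^\nu)$, where*

$$w^\nu=(\tau_\nu-\sigma)x^{\nu-1}+y^{\nu-1}+(1-\theta_\nu)(t_\nu P+s_\nu P^\perp)\hat x^{\nu-1}. \tag{1.8}$$

*With $m^\nu=\hat x^\nu-(1-\theta_\nu)\hat x^{\nu-1}$, update by*

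$$x^\nu=\frac{2t_\nu Pm^\nu-(\tau_\nu-\sigma)x^{\nu-1}}{\tau_\nu+\sigma},\qquad y^\nu=y^{\nu-1}-2s_\nu P^\perp m^\nu. \tag{1.9}$$

In the operator case $\theta_\nu=1$. The subproblem is then the one in (1.2), with a varying $r$, and the updates take longer steps. In the optimization case there is also a momentum term.

**Theorem 1: exact complexity.** *The following hold in both cases.*

(a) *In any $H$, the algorithm is well defined, and for every solution $(\bar x,\bar y)$ and every $N\ge 1$,*

$$b_N^2\|x^N-\bar x\|^2+\|y^N-\bar y\|^2\le b_0^2\|x^0-\bar x\|^2+\|y^0-\bar y\|^2. \tag{1.10}$$

(b) *If $S$ and $S^\perp$ are infinite-dimensional, then*

$$\varepsilon_N=\min_{b_0>0}\ \frac{\sqrt{b_0^2R_x^2+R_y^2}}{b_N}. \tag{1.11}$$

*Thus the algorithm, with a minimizing $b_0$, is optimal among all $N$-round decoupling methods. For methods making at most $K$ queries in total, the right side of (1.11) is already a lower bound when $S$ and $S^\perp$ have dimension at least $K+N+2$.*

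**Corollary: number of rounds.** *Let $S$ and $S^\perp$ be infinite-dimensional. If $e\ge2\sigma$ and $0<\varepsilon\le R_x/2$, the least $N$ with $\varepsilon_N\le\varepsilon$ equals, up to absolute constant factors,*

$$\kappa\log\frac{R_x}{\varepsilon}+\frac{R_y}{\sigma\varepsilon},\qquad 
\kappa=\begin{cases}e/\sigma&\text{in the operator case,}\\ \sqrt{e/\sigma}&\text{in the optimization case.}\end{cases} \tag{1.12}$$

*For every $e\ge0$, in both cases, $N\varepsilon_N\to R_y/(2\sigma)$ as $N\to\infty$.*

Elicitation therefore has a cost that no decoupling method can avoid. The cost is additive: the level $e$ does not multiply the term that comes from ignorance of the multiplier. It is also smaller by a square root in optimization, a distinction that is absent when $e=0$, since the two recursions (1.6) then coincide. The proof shows that the choice $b_0=R_y/R_x$, which does not depend on $N$, achieves (1.12).

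The comparison with (1.2) is made in Section 5. Theorem 1(c) of [12] gives a one-step estimate under strong elicitation, and the discussion after it suggests that something like linear convergence may set in when the multiplier is nearly right. For the accelerated algorithm, (1.12) makes that precise. For (1.2) in the operator case, the worst-case error has order $N^{-1/4}$ even when $y^0=\bar y$.

Earlier work on progressive decoupling has obtained linear rates under additional regularity [15]. Evens, Latafat and Patrinos [7] introduced separate primal and dual relaxation parameters, went beyond elicitable monotonicity, and showed their parameter range to be tight. Those results concern particular iterations, whereas (1.11) concerns all decoupling methods.

For $e=0$, the order $1/N$ and the use of varying steps to reach it are known from Chambolle and Pock [1] and Davis and Yin [5]. Lower bounds for related first-order models are in Ouyang and Xu [10]. Closest to that case is the work of Chari, Jang, Ryu and Açıkmeşe [2], who find the optimal leading constant for the sum of a convex and a strongly convex function. The contribution here is the exact dependence on $e>0$.

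Our optimization algorithm and its potential function are patterned on the exact gradient method of Taylor and Drori [16]. Exact lower bounds were proved by Drori and Taylor [6] for smooth strongly convex minimization, and by Park and Ryu [11] for fixed-point problems. Like them, we use the resisting oracle of Nemirovsky and Yudin [9]. The new difficulty is that one nonmonotone problem must resist every proximal parameter while hiding both a primal and a dual vector.

## 2 Convergence of the accelerated algorithm

We first record the relations among the parameters.

**Lemma 1: parameters.** *Equation (1.6) has a unique root $b_\nu>b_{\nu-1}$, which depends continuously on $(b_0,e)$. One has $0<\theta_\nu\le1$, $\theta_1=1$, and*

$$b_{\nu-1}=(\tau_\nu-\sigma)\sqrt{s_\nu/t_\nu},\qquad b_\nu=(\tau_\nu+\sigma)\sqrt{s_\nu/t_\nu}. \tag{2.1}$$

*In particular $b_\nu-b_{\nu-1}\le2\sigma$ and $\sigma+b_{\nu-1}\le\tau_\nu\le t_\nu$. As $\nu\to\infty$, one has $b_\nu\to\infty$, $s_\nu/t_\nu\to1$ and $b_\nu-b_{\nu-1}\to2\sigma$.*

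**Proof.** As a function of $b=b_\nu>b_{\nu-1}$, the left side of (1.6) is

$$\frac{(b-b_{\nu-1})^2}{4\sigma^2}+\frac e\sigma\cdot\frac{b-b_{\nu-1}}{b-c_\nu}\cdot\frac{b-b_{\nu-1}}{b+c_\nu}. \tag{2.2}$$

Because $0<c_\nu\le b_{\nu-1}$, the last two fractions are nondecreasing and lie in $(0,1]$, and the last tends to $0$ as $b\downarrow b_{\nu-1}$. So (2.2) increases strictly from $0$ to $\infty$. This gives existence, uniqueness and continuity. The claims on $\theta_\nu$ are clear from (1.7).

Equation (1.6) says that $b_\nu-b_{\nu-1}=2\sigma\sqrt{s_\nu/t_\nu}$. Hence

$$\tau_\nu=\frac{t_\nu}{s_\nu}\cdot\frac{b_\nu^2-b_{\nu-1}^2}{4\sigma}=\sigma\,\frac{b_\nu+b_{\nu-1}}{b_\nu-b_{\nu-1}},$$

and (2.1) follows. If the $b_\nu$ were bounded, their differences would tend to $0$, and so would (2.2) at $b=b_\nu$, contrary to (1.6). Thus $t_\nu\to\infty$ and $s_\nu/t_\nu=1-e/t_\nu\to1$. □

In the optimization case we set $s_0=0$. Then

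$$(1-\theta_\nu)s_\nu=s_{\nu-1},\qquad b_\nu^2=b_0^2+4\sigma s_\nu. \tag{2.3}$$

**Proof of Theorem 1(a).** Let $G=T-Q$ and $\bar g=\bar y-\sigma\bar x\in G(\bar x)$. Fix $\nu$, drop it from the scalars in (1.7), and put $M=Q+rI=tP+sP^\perp$. The mapping $T+rI=G+M$ is maximal strongly monotone, and in the optimization case (1.4) is strongly convex. The query therefore has an answer $\hat x^\nu$, and $g^\nu=w^\nu-M\hat x^\nu$ belongs to $G(\hat x^\nu)$.

Introduce the errors

$$x=x^{\nu-1}-\bar x,\quad x^+=x^\nu-\bar x,\quad y=y^{\nu-1}-\bar y,\quad y^+=y^\nu-\bar y,\quad g=g^\nu-\bar g,\quad m=m^\nu-\theta\bar x.$$

Since $\tau=\theta t$, formulas (1.8) and (1.9) become

$$g=(\tau-\sigma)x+y-Mm,\qquad (\tau+\sigma)x^+=2tPm-(\tau-\sigma)x,\qquad y^+=y-2sP^\perp m. \tag{2.4}$$

Expanding squares and using (2.1), we get

$$\begin{aligned}
b_{\nu-1}^2\|x\|^2-b_\nu^2\|x^+\|^2&=4s\langle(\tau-\sigma)x-tPm,\,Pm\rangle,\\
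\|y\|^2-\|y^+\|^2&=4s\langle y-sP^\perp m,\,P^\perp m\rangle.
\end{aligned}$$

Thus $\Phi_\nu=b_\nu^2\|x^\nu-\bar x\|^2+\|y^\nu-\bar y\|^2$ satisfies

$$\Phi_{\nu-1}-\Phi_\nu=4s_\nu\langle g,m\rangle. \tag{2.5}$$

In the operator case $m=\hat x^\nu-\bar x$, and the right side is nonnegative because $G$ is monotone. This proves (1.10).

In the optimization case $G=\partial\psi$ with $\psi$ convex. The function $D(\cdot)=\psi(\cdot)-\psi(\bar x)-\langle\bar g,\cdot-\bar x\rangle$ is convex and nonnegative, vanishes at $\bar x$, and has $g\in\partial D(\hat x^\nu)$. Since $m=\hat x^\nu-[(1-\theta)\hat x^{\nu-1}+\theta\bar x]$,

$$\langle g,m\rangle\ge D(\hat x^\nu)-D\big((1-\theta)\hat x^{\nu-1}+\theta\bar x\big)\ge D(\hat x^\nu)-(1-\theta)D(\hat x^{\nu-1}),$$

where the last term is absent for $\nu=1$. By (2.3) and (2.5),

$$\Phi_{\nu-1}-\Phi_\nu\ge4s_\nu D(\hat x^\nu)-4s_{\nu-1}D(\hat x^{\nu-1}).$$

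Summation gives $\Phi_0-\Phi_N\ge4s_ND(\hat x^N)\ge0$. □

Although $r_\nu\to\infty$, the algorithm uses only a small part of the graph of $T$ when started near a solution.

**Theorem 2: localization.** *Let $(\bar x,\bar y)$ solve (1.1) for an arbitrary mapping $T$. Suppose $\operatorname{gph}T$ agrees, in a neighborhood $\mathcal W$ of $(\bar x,\bar y)$, with the graph of a mapping $\tilde T$ from one of the two classes. Fix $b_0>0$. If $(x^0,y^0)$ is near enough to $(\bar x,\bar y)$, each inclusion $w^\nu\in T(\hat x^\nu)+r_\nu\hat x^\nu$ in the corresponding algorithm has a unique solution with $(\hat x^\nu,w^\nu-r_\nu\hat x^\nu)\in\mathcal W$. With these solutions as answers, (1.10) holds for $(\bar x,\bar y)$.*

**Proof.** Run the algorithm on $\tilde T$. It suffices to show that the pairs $(\hat x^\nu,g^\nu+Q\hat x^\nu)$ stay in $\mathcal W$. Let $R^2=\Phi_0$. From (2.4),

$$g=\frac{(\tau-\sigma)x-(\tau+\sigma)x^+}{2}+\frac{y+y^+}{2},\qquad 
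\frac m\theta=\frac{(\tau-\sigma)x+(\tau+\sigma)x^+}{2\tau}+\frac{y-y^+}{2s\theta}.$$

By (1.10) and (2.1), these have norms at most $R(\sqrt{t/s}+1)$ and $R(1/b_0+1/(s\theta))$. Lemma 1 shows that $t/s\to1$ and $s\theta=\tau s/t\to\infty$. Both norms are therefore at most $CR$, with $C$ depending only on $b_0,e,\sigma$. Finally,

$$\hat x^\nu-\bar x=(1-\theta)(\hat x^{\nu-1}-\bar x)+\theta\,(m/\theta),$$

and $\theta_1=1$, so $\|\hat x^\nu-\bar x\|\le CR$ by induction. Take $R$ small. □

If $T-Q$ is maximal monotone only locally, as under local strong elicitation in [12], a suitable $\tilde T$ is obtained by adding $Q$ to a maximal monotone extension of its localization.

## 3 Worst-case problems and the lower bound

Both classes are preserved when $T$ is replaced by $T(\cdot+x^0)-y^0$, so we take $x^0=y^0=0$. The plan is to build problems that disclose only one new direction in $S$ and one in $S^\perp$ per round.

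Fix $N\ge1$, $b_0>0$ and a scale $\delta>0$. Set $\xi_{N+1}=\delta$ and $z_{N+1}=\delta^2$. For $k=N,\dots,1$, define positive numbers $\xi_k,\eta_k,z_k$ by

$$\sigma z_{k+1}=\left[\frac{\tau_k-\sigma}{2}-\frac{e(\tau_k^2-\sigma^2)}{4t_k^2}\right]\xi_k^2,\qquad 
\eta_k=\frac{s_k}{t_k}\sqrt{\tau_k^2-\sigma^2}\;\xi_k, \tag{3.1}$$

$$z_k=\begin{cases}z_{k+1}+\xi_k^2&\text{in the operator case,}\\ (\tau_k+\sigma)\xi_k^2/(2\sigma)&\text{in the optimization case.}\end{cases} \tag{3.2}$$

The bracket in (3.1) is positive because $\tau_k>\sigma$, $e<t_k$ and $\tau_k+\sigma<2t_k$.

Call a *frame* any choice of orthonormal vectors $i_1,\dots,i_{N+1}\in S$ and $j_1,\dots,j_N\in S^\perp$. The solution to be hidden is

$$\bar x=\sum_{k=1}^{N+1}\xi_ki_k,\qquad \bar y=\sum_{k=1}^N\eta_kj_k. \tag{3.3}$$

**Lemma 2: size of the solution.** *One has*

$$b_0^2\|\bar x\|^2+\|\bar y\|^2=b_N^2\delta^2. \tag{3.4}$$

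*Moreover, $b_0$ and $\delta$ can be chosen so that $\|\bar x\|=R_x$ and $\|\bar y\|=R_y$.*

**Proof.** By homogeneity we may work with $\delta=1$. From (2.1), (3.1) and $s_k/t_k=1-e/t_k$,

$$\begin{aligned}
b_{k-1}^2\xi_k^2+\eta_k^2&=\frac{s_k}{t_k}(\tau_k-\sigma)\Big[2\tau_k-\frac{e(\tau_k+\sigma)}{t_k}\Big]\xi_k^2\\
&=4\sigma s_kz_{k+1}-2s_k(1-\theta_k)(\tau_k-\sigma)\xi_k^2.
\end{aligned}$$

In the operator case this reads $\eta_k^2=b_k^2z_{k+1}-b_{k-1}^2z_k$, and $z_1=\|\bar x\|^2$. In the optimization case, (2.3) and (3.2) turn it into

$$b_0^2\xi_k^2+\eta_k^2=4\sigma(s_kz_{k+1}-s_{k-1}z_k).$$

Either way, summation over $k$ gives (3.4).

The ratio $\|\bar y\|/\|\bar x\|$ is continuous in $b_0$. It remains to show that it tends to $0$ as $b_0\to0$ and to $\infty$ as $b_0\to\infty$. By (3.1) and (2.1),

$$\xi_k^2\ge\frac{2\sigma z_{k+1}}{\tau_k-\sigma}=\frac{b_k-b_{k-1}}{b_{k-1}}\,z_{k+1}. \tag{3.5}$$

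Both rules in (3.2) then give $z_k\ge(b_k/b_{k-1})z_{k+1}$. Hence $z_{k+1}\ge b_N/b_k$ and $\xi_k^2\ge b_N(1/b_{k-1}-1/b_k)$, so that $\|\bar x\|^2\ge b_N/b_0$. With (3.4) this yields

$$\|\bar y\|^2/\|\bar x\|^2\le b_0(b_N-b_0)\le2N\sigma b_0,$$

which settles the first limit.

For the second, (3.4) gives $\|\bar x\|\le1+2N\sigma/b_0$, while (3.5) gives $\eta_N^2\ge2\sigma(\tau_N+\sigma)(1-e/t_N)^2$. This tends to $\infty$ because $t_N\ge\tau_N\ge b_0$. □

Let $F$ be the span of the frame. Let $F_k$ be the span of $i_1,j_1,\dots,i_k,j_k$, with $F_0=\{0\}$, and let $\Pi$ and $\Pi_k$ be the projections on $F$ and $F_k$. These subspaces and their orthogonal complements are invariant under $Q$.

**Definition 2: chains.** *A family of problems, one for each frame and with (3.3) as a solution, is a chain if the following holds for $k=1,\dots,N$. Whenever $\Pi w\in F_{k-1}$, the answer to the query $(r,w)$ depends on the frame only through $i_1,j_1,\dots,i_k,j_k$.*

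In the operator case we obtain a chain by replacing $Q$, on a suitable subspace, with a triangular mapping that has the same quadratic form. Triangularity then controls the answers for all $r$ simultaneously.

**Lemma 3: a chain of affine variational inequalities.** *In the operator case there is a chain.*

**Proof.** Here $\tau_k=t_k$. For $k\le N$ put

$$n_k=\frac{\sqrt{t_k+\sigma}\;i_k-\sqrt{t_k-\sigma}\;j_k}{\sqrt{2t_k}},\qquad E_k=F_{k-1}+\mathbb Rn_k,$$

and let $E_{N+1}=F$. Then $F_{k-1}\subset E_k\subset F_k\subset E_{k+1}$. Let $p^k$ be the projection of $\bar x$ on $E_k$, and let $d^k=\bar x-p^k$. We have $d^{N+1}=0$ and, for $k\le N$,

$$d^k=\frac{\xi_k}{2t_k}\Big[(t_k-\sigma)i_k+\sqrt{t_k^2-\sigma^2}\;j_k\Big]+\sum_{l>k}\xi_li_l.$$

Using $z_{k+1}=\sum_{l>k}\xi_l^2$ and then (3.1), we find

$$\langle d^k,Qd^k\rangle=\sigma z_{k+1}+\Big[\frac{\sigma(t_k-\sigma)}{2t_k}-\frac{e(t_k^2-\sigma^2)}{4t_k^2}\Big]\xi_k^2
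=\frac{s_k(t_k^2-\sigma^2)}{2t_k^2}\,\xi_k^2=\langle\bar y,d^k\rangle. \tag{3.6}$$

For $k=1,\dots,N$, the vector $h_k=p^{k+1}-p^k=d^k-d^{k+1}$ lies in $E_{k+1}\cap E_k^\perp$ and has a nonzero $j_k$-component. These vectors thus form an orthogonal basis of a subspace $W\subset F$. Define a linear mapping $A:W\to W$ by

$$\langle h_k,Ah_l\rangle=\begin{cases}2\langle h_k,Qh_l\rangle&\text{if }k<l,\\ \langle h_k,Qh_k\rangle&\text{if }k=l,\\ 0&\text{if }k>l.\end{cases}$$

Then $\langle h,Ah\rangle=\langle h,Qh\rangle$ on $W$, and $A$ maps each $W_k=\operatorname{span}\{h_1,\dots,h_k\}$ into itself, where $W_0=\{0\}$. Define $T_0$ on $F$, and then $T$ on $H$, by

$$T_0(x)=\begin{cases}A(x-p^1)+(F\cap W^\perp)&\text{if }x\in p^1+W,\\ \emptyset&\text{otherwise,}\end{cases}\qquad 
T(x)=T_0(\Pi x)+Q(x-\Pi x).$$

*Membership in the class.* The mapping $T_0-Q$ is monotone on $F$ because $A$ and $Q$ have the same quadratic form on $W$. With $P_W$ the projection on $W$, the mapping $A+P_W(I-Q)$ has quadratic form $\|h\|^2$ on $W$, so it is invertible there. Hence $T_0-Q+I$ maps onto $F$, and $T_0-Q$ is maximal by Minty's theorem [8]. The mapping $T-Q$ is its product with the zero mapping on $F^\perp$, so it too is maximal monotone.

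*The solution.* We have $\bar x-p^1=\sum_lh_l\in W$. By (3.6), for each $k$,

$$\begin{aligned}
\langle h_k,A(\bar x-p^1)\rangle&=\langle h_k,Qh_k\rangle+2\langle h_k,Qd^{k+1}\rangle\\
&=\langle d^k,Qd^k\rangle-\langle d^{k+1},Qd^{k+1}\rangle=\langle h_k,\bar y\rangle.
\end{aligned}$$

Therefore $\bar y\in T(\bar x)$.

*The answers.* Let $\Pi w\in F_{k-1}$. Since $p^1\perp W$, inclusion (1.3) means that $x=p^1+h+x'$ with $h\in W$, $x'\in F^\perp$ and

$$(A+rI)h=P_Ww,\qquad (Q+rI)x'=w-\Pi_{k-1}w.$$

The query fails exactly when $r\in\{-\sigma,e-\sigma\}$ or $-r$ is an eigenvalue of $A$. These values do not depend on the frame.

Otherwise $A+rI$ maps $W_{k-1}$ onto itself. Also $P_Ww\in W_{k-1}$, because $h_l\perp F_{k-1}$ for $l\ge k$. Thus $p^1+h\in E_k\subset F_k$, and its coordinates in the frame are determined by $r$ and the coordinates of $\Pi_{k-1}w$. The vector $x'$ involves the frame only through $\Pi_{k-1}$. □

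In the optimization case a nonsymmetric $A$ is not available. We use a maximum of affine functions instead, arranged so that the later pieces cannot affect the early subproblems.

**Lemma 4: a chain of piecewise quadratic functions.** *In the optimization case there is a chain.*

**Proof.** Let $g^{N+1}=\bar g=\bar y-\sigma\bar x$ and

$$g^k=\Pi_{k-1}\bar g+\tfrac12\big[-(\tau_k+\sigma)\xi_ki_k+\eta_kj_k\big]\in F_k\qquad(k\le N).$$

Define

$$\psi_k(x)=\max_{1\le l\le k}\langle g^l,x-\bar x\rangle,\qquad \psi=\psi_{N+1},\qquad \varphi(x)=\psi(x)+\tfrac12\langle x,Qx\rangle.$$

This $\varphi$ belongs to the class. All pieces of $\psi$ are active at $\bar x$, so $\bar y=\bar g+Q\bar x\in\partial\varphi(\bar x)$.

By (3.2), $\langle g^k,\bar x\rangle=-\sigma\sum_{l<k}\xi_l^2-\sigma z_k$ for $k\le N+1$. Hence (3.1) gives

$$\Delta_k:=\langle g^{k+1}-g^k,\bar x\rangle=\frac{\tau_k-\sigma}{2}\xi_k^2-\sigma z_{k+1}=\frac{e(\tau_k^2-\sigma^2)}{4t_k^2}\,\xi_k^2\ge0. \tag{3.7}$$

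Consider a query $(r,w)$ with $\Pi w\in F_{k-1}$. Put $t=r+\sigma$ and $M=Q+rI=tP+(t-e)P^\perp$. The function (1.4) is

$$\psi(\Pi x)+\tfrac12\langle x,Mx\rangle-\langle w,x\rangle.$$

Suppose first that $t\le e$, and take $u\neq0$ in $S^\perp\cap F^\perp$. If $t<e$, the function is strictly concave on all lines parallel to $u$. If $t=e$, it is affine on these lines with a common slope. In neither situation can it have exactly one local minimizer, so the query fails for every frame.

Now let $t>e$. The function is strongly convex and separates over $F$ and $F^\perp$. The $F^\perp$-part of its minimizer is $M^{-1}(w-\Pi_{k-1}w)$. To identify the $F$-part, let $x\in F$ be the minimizer over $F$ with $\psi_k$ in place of $\psi$. Then $x=M^{-1}(\Pi w-g)$ for a convex combination $g$ of $g^1,\dots,g^k$. Thus $x\in F_k$. If $\mu\in[0,1]$ is the weight of $g^k$, then

$$x-\Pi_{k-1}x=\frac\mu2\Big[\frac{(\tau_k+\sigma)\xi_k}{t}\,i_k-\frac{\eta_k}{t-e}\,j_k\Big].$$

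For $l>k$ we have $\Pi_k(g^l-g^k)=\frac12[(\tau_k-\sigma)\xi_ki_k+\eta_kj_k]$, and therefore

$$\langle g^l-g^k,x\rangle=\mu\,\frac{(\tau_k^2-\sigma^2)\xi_k^2}{4t_k^2}\Big[\frac{t_k^2}{t}-\frac{s_k^2}{t-e}\Big].$$

The dependence on the proximal parameter is controlled by the identity

$$\frac{t_k^2}{t}-\frac{s_k^2}{t-e}=e-\frac{e(t-t_k)^2}{t(t-e)},$$

which holds because $t_k=s_k+e$. The bracket is thus at most $e$, and (3.7) yields

$$\langle g^l-g^k,x\rangle\le\Delta_k\le\Delta_k+\dots+\Delta_{l-1}=\langle g^l-g^k,\bar x\rangle.$$

So $\psi(x)=\psi_k(x)$. Since $\psi\ge\psi_k$ everywhere, $x$ is also the $F$-part of the true minimizer. It lies in $F_k$, and its coordinates and the value $\psi(x)$ are determined by $r$ and the coordinates of $\Pi_{k-1}w$. The full answer, including the value of $\varphi$, therefore has the required dependence on the frame. □

**Proof of Theorem 1(b).** Let an $N$-round method be given. We construct a frame as it runs. After the queries of round $k$ are submitted, choose unit vectors $i_k\in S$ and $j_k\in S^\perp$ orthogonal to the frame vectors already chosen and to every $w$ submitted so far. After the last round, choose $i_{N+1}\in S$ in the same way and also orthogonal to the output. The dimension assumptions make these choices possible.

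Each query of round $k$ has $\Pi w\in F_{k-1}$, however the construction is continued. By the chain property it can be answered as soon as $i_k$ and $j_k$ are chosen, and that answer is correct for the problem given by the completed frame. On this problem the output $x$ satisfies

$$\|x-\bar x\|\ge|\langle x-\bar x,i_{N+1}\rangle|=\delta. \tag{3.8}$$

Choose $b_0$ and $\delta$ as in Lemma 2. Then (1.5) holds, and $\delta=\sqrt{b_0^2R_x^2+R_y^2}\,/\,b_N$. So the quotient in (1.11) is a lower bound for this $b_0$. By part (a) it is an upper bound for every $b_0$. In infinite dimensions this shows that the minimum is attained and equals $\varepsilon_N$. The same $b_0$ and $\delta$ give the finite-dimensional assertion. □

**Proof of the corollary to Theorem 1.** From $b_N\le b_0+2N\sigma$ and the Cauchy–Schwarz inequality,

$$\varepsilon_N\ge\big(R_x^{-2}+4N^2\sigma^2R_y^{-2}\big)^{-1/2}. \tag{3.9}$$

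For fixed $b_0$, Lemma 1 gives $b_N/N\to2\sigma$, so $\limsup N\varepsilon_N\le\sqrt{b_0^2R_x^2+R_y^2}/(2\sigma)$. Letting $b_0\to0$ and using (3.9) proves the limit.

Now let $e\ge2\sigma$ and $\varepsilon\le R_x/2$, and write $d_\nu=b_\nu-b_{\nu-1}$. By (3.9), $\varepsilon_N\le\varepsilon$ requires $N\ge\sqrt3R_y/(4\sigma\varepsilon)$. By (1.6), $d_\nu^2\le(\sigma/e)(b_\nu^2-c_\nu^2)$. This bounds $b_\nu/b_{\nu-1}$ by $(e+\sigma)/(e-\sigma)$ in the operator case and by $(1-\sqrt{\sigma/e})^{-1}$ in the optimization case. Each bound is at most $\exp(4/\kappa)$. Hence $\varepsilon_N\ge R_x\exp(-4N/\kappa)$, which completes the lower estimate.

For the upper estimate take $b_0=R_y/R_x$. Accuracy $\varepsilon$ is guaranteed once $b_N\ge B=\sqrt2R_y/\varepsilon$. We count the indices $\nu\ge1$ with $b_\nu<B$. At most $R_y/(\sigma\varepsilon)$ of them have $d_\nu\ge\sqrt2\sigma$. For the others, (1.6) gives $d_\nu^2/(b_\nu^2-c_\nu^2)>\sigma/(2e)$.

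In the operator case this implies

$$\log\frac{b_\nu}{b_{\nu-1}}\ge\frac{2d_\nu}{b_\nu+b_{\nu-1}}>\frac\sigma e,$$

so there are at most $\kappa\log(\sqrt2R_x/\varepsilon)$ such indices. In the optimization case it implies

$$\operatorname{arcosh}\frac{b_\nu}{b_0}-\operatorname{arcosh}\frac{b_{\nu-1}}{b_0}\ge\frac{d_\nu}{\sqrt{b_\nu^2-b_0^2}}>\sqrt{\frac{\sigma}{2e}},$$

so there are at most $\sqrt2\,\kappa\log(2\sqrt2R_x/\varepsilon)$. One more round reaches $B$. Since $\kappa\ge\sqrt2$ and $R_x/\varepsilon\ge2$, the total is at most an absolute multiple of (1.12). □

## 4 Application to splitting and progressive hedging

The problems of Section 3 come with no separable structure that a method could use. It is natural to ask whether such structure would lower the cost of elicitation. For splitting with many components, it does not.

Let $H=H_0^q$, where $q\ge2$ and $H_0$ is infinite-dimensional, with $\|x\|^2=q^{-1}\sum_j\|x_j\|^2$. Take

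$$S=\{x\mid x_1=\dots=x_q\},\qquad T(x)=T_1(x_1)\times\dots\times T_q(x_q). \tag{4.1}$$

In the optimization case, $\varphi(x)=q^{-1}\sum_j\varphi_j(x_j)$ and $T_j=\partial\varphi_j$. This is the splitting format of [12, Section 4]. It is also the format of progressive hedging for a first-stage decision and $q$ equally likely scenarios.

We now allow a method to address finitely many queries to each component in every round, with unrelated proximal parameters. Let $\varepsilon_N^q$ be the infimum of its worst-case error over $N$-round methods, when the class is restricted to problems of the form (4.1).

**Theorem 3: splitting.** *In both cases, with $\rho=1-1/q$,*

$$\varepsilon_N(\rho e,R_x,\sqrt\rho\,R_y)\ \le\ \varepsilon_N^q\ \le\ \varepsilon_N(e,R_x,R_y),$$

*where the outer terms are given by (1.11). Moreover, $\varepsilon_N^q\to\varepsilon_N(e,R_x,R_y)$ as $q\to\infty$.*

**Proof.** Each query of the accelerated algorithm separates into $q$ component queries. This gives the upper bound.

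For the lower bound, take $x^0=y^0=0$ and write $H_0=X\oplus U_1\oplus\dots\oplus U_q$, with $X$ infinite-dimensional and each $U_j$ a copy of $U=\ell^2$. Let $T'$ give any problem on $X\oplus U$ with linkage subspace $X$, level $\rho e$ and modulus $\sigma$. Identify $L_j=X\oplus U_j$ with $X\oplus U$, and set

$$T_j(x_j)=T'(x_j)+L_j^\perp\ \text{ for }x_j\in L_j,\qquad T_j(x_j)=\emptyset\ \text{ otherwise}.$$

In the optimization case this amounts to extending the objective of $T'$ by $\infty$ outside $L_j$.

Let $L=L_1\times\dots\times L_q$, and let $Q'$ act on component $j$ as $\sigma I-\rho eP_{U_j}$. Then $T-Q'$ is maximal monotone, being a product of maximal monotone mappings on the spaces $L_j$ and normal cone mappings of $\{0\}$ in the spaces $L_j^\perp$. For $x\in L$, the vectors $u_j=P_{U_j}x_j$ are mutually orthogonal, so

$$\|P^\perp x\|^2\ge\frac1q\sum_j\|u_j\|^2-\Big\|\frac1q\sum_ju_j\Big\|^2=\frac\rho q\sum_j\|u_j\|^2.$$

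Hence $C=P_L(Q'-Q)P_L$ is positive semidefinite. The domain of $T$ lies in $L$, and its values are invariant under addition of $L^\perp$. Therefore $T-Q=(T-Q')+C$, which is maximal monotone. In the optimization case, the same comparison of quadratic forms on $L$ gives the required convexity.

Let $(\bar x,\bar y)$ solve the problem for $T'$. Give every component the primal value $\bar x$. Give component $j$ the multiplier equal to $\bar y$ in $U_j$, to $-\bar y/(q-1)$ in each other $U_l$, and to $0$ in $X$. These multipliers sum to zero, so we have a solution for (4.1). Its primal norm is $\|\bar x\|$ and its dual norm is $\|\bar y\|/\sqrt\rho$.

A query $(r,w)$ to $T_j$ is the query $(r,P_{L_j}w)$ to $T'$. Any $N$-round method for (4.1) thus yields one for $T'$: average the components of its output and project on $X$. This does not increase the error, so the lower bound follows.

For the limit, fix the $b_0$ and $\delta=\varepsilon_N(e,R_x,R_y)$ of Lemma 2. When $e$ is replaced by $\rho e$, the norms of the vectors (3.3) tend to $R_x$ and $R_y$ as $q\to\infty$, by continuity. Multiplying $\delta$ by factors tending to $1$ brings these norms within $R_x$ and $\sqrt\rho R_y$. Now apply (3.8). □

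The exact value of $\varepsilon_N^q$ for fixed $q$ is not determined by this argument.

## 5 Limits of decoupling with a fixed proximal parameter

We return to the original iteration (1.2), run at the level $e$ that defines the class. The upper estimate below follows the argument of Davis and Yin [4, Theorem 2.1] for convex functions. Our addition is the lower estimate, which we prove for the operator case only. It builds on the link between averaged shifts and binomial distributions that is familiar from Krasnosel'skiĭ–Mann iterations [3].

**Theorem 4: fixed parameters.** *Consider (1.2) in the operator case, with $r>e$ and $t=r+\sigma$. Let $R_x,R_y\ge0$ and $N\ge2$.*

(a) *Under (1.5),*

$$\|x^N-\bar x\|\le N^{-1/4}\Big(\frac{rR_x^2+R_y^2/(r-e)}{\sigma}\Big)^{1/2}.$$

(b) *If $\dim S\ge2$ and $\dim S^\perp\ge N-1$, there are a problem with a unique solution, depending on $N$ and $r$, and a starting pair satisfying (1.5), for which*

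$$\|x^N-\bar x\|\ge\frac{N^{-1/4}}{10}\Big[\frac{r(r-e)}{t(t-e)}R_x+\frac{R_y}{\sqrt{t(t-e)}}\Big]. \tag{5.1}$$

**Proof.** (a) Equip pairs $z=(x,y)\in S\times S^\perp$ with the norm $\|z\|_*^2=r\|x\|^2+\|y\|^2/(r-e)$. In (1.2),

$$\hat x=x^{\nu+1}+\frac{y^\nu-y^{\nu+1}}{r-e},\qquad r(x^\nu-x^{\nu+1})+y^{\nu+1}\in(T+eP^\perp)(\hat x).$$

For the differences $\Delta$ between two runs, strong monotonicity therefore gives

$$\langle\Delta z^\nu-\Delta z^{\nu+1},\Delta z^{\nu+1}\rangle_*\ge\sigma\|\Delta x^{\nu+1}\|^2. \tag{5.2}$$

In particular the iteration is firmly nonexpansive. The distances to $\bar z=(\bar x,\bar y)$ and the step lengths are nonincreasing, and the squared step lengths sum to at most $\|z^0-\bar z\|_*^2$. Hence $\|z^N-z^{N-1}\|_*\le\|z^0-\bar z\|_*/\sqrt N$. Applying (5.2) against the constant run at $\bar z$ gives $\sigma\|x^N-\bar x\|^2\le\|z^0-\bar z\|_*^2/\sqrt N$.

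(b) Let $n=N-2$ and $\lambda=(r-e)/(2(t-e))\in(0,\frac12)$. Let $\pi=(\pi_0,\dots,\pi_n)$ be the binomial distribution with parameters $n$ and $\lambda$. By Chebyshev's inequality, it gives mass at least $3/4$ to the integers within $\sqrt N$ of $n\lambda$, of which there are at most $3\sqrt N$. Its Euclidean norm thus satisfies

$$\|\pi\|\ge\tfrac{\sqrt3}{4}N^{-1/4}. \tag{5.3}$$

Take orthonormal $a,a'\in S$ and $j_0,\dots,j_n\in S^\perp$. Put $h_k=\pi_k/\|\pi\|$ and $h=\sum_kh_kj_k$. For $\omega\in H$, write $\omega_k=\langle\omega,j_k\rangle$ and $\omega_{n+1}=0$, and define

$$V(\omega)=\omega_0a'+\sum_{k=0}^n\max\{\omega_{k+1},\ \langle\omega,a\rangle h_k\}\,j_k.$$

The squared change in a maximum of two numbers is at most the sum of their squared changes. Since $\|h\|=1$, it follows that $V$ is nonexpansive, and so is $U=(P-P^\perp)V$.

Let $M=tP+(t-e)P^\perp$. By Minty's parameterization [8], the pairs

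$$\Big(\tfrac12M^{-1/2}(\omega+U\omega),\ \tfrac12M^{1/2}(\omega-U\omega)\Big),\qquad\omega\in H,$$

form the graph of a maximal monotone mapping $G$. Take $T=G+Q$. The subproblem in (1.2) is $rx^\nu+y^\nu\in G(\hat x)+M\hat x$. It is solved by the graph point with parameter $\omega^\nu=M^{-1/2}(rx^\nu+y^\nu)$. The iteration becomes

$$P\omega^{\nu+1}=\frac r{2t}P\big(\omega^\nu+V(\omega^\nu)\big),\qquad 
P^\perp\omega^{\nu+1}=(1-\lambda)P^\perp\omega^\nu+\lambda P^\perp V(\omega^\nu). \tag{5.4}$$

Solutions of (1.1) correspond to fixed points of (5.4). At a fixed point $\langle\omega,a\rangle=0$, then $\omega_n=\dots=\omega_0=0$, and hence $V(\omega)=0$ and $\omega=0$. So $(0,0)$ is the unique solution.

Start from $x^0=R_xa$ and $y^0=R_yh$. All coordinates along $a,a',j_0,\dots,j_n$ stay nonnegative. By (5.4),

$$\omega_k^1\ge\gamma h_k,\quad\text{where }\gamma=\frac{\lambda rR_x}{\sqrt t}+\frac{R_y}{2\sqrt{t-e}},$$

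and $\omega_k^{\nu+1}\ge(1-\lambda)\omega_k^\nu+\lambda\omega_{k+1}^\nu$. Iterating the last inequality $n$ times gives

$$\omega_0^{N-1}\ge\gamma\sum_k\pi_kh_k=\gamma\|\pi\|.$$

Consequently

$$\|x^N\|\ge\frac{\sqrt t}{r}\langle\omega^N,a'\rangle\ge\frac{\omega_0^{N-1}}{2\sqrt t}\ge\frac{\gamma\|\pi\|}{2\sqrt t}.$$

With (5.3), this is (5.1) with the constant $\sqrt3/16>1/10$. □

The bracket in (5.1) is at least $R_x/4$ when $r-e\ge\sigma$, and at least $R_y/\sqrt{2\sigma(e+2\sigma)}$ otherwise. For fixed positive $R_x$ and $R_y$, the exponent $1/4$ therefore cannot be improved even by choosing $r$ as a function of $N$. In the operator case, with no bound on the dimension, the last iterate of (1.2) needs order $\varepsilon^{-4}$ iterations in the worst case. The accelerated algorithm needs order $\varepsilon^{-1}$ subproblems of the same form, and by Theorem 1 no decoupling method has a better guarantee.

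## References

[1] Chambolle, A., and Pock, T., "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Mathematical Imaging and Vision* **40** (2011), 120–145.

[2] Chari, G. M., Jang, U., Ryu, E. K., and Açıkmeşe, B., "Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions," preprint, 2026.

[3] Cominetti, R., Soto, J. A., and Vaisman, J., "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Mathematics* **199** (2014), 757–772.

[4] Davis, D., and Yin, W., "Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions," *Mathematics of Operations Research* **42** (2017), 783–805.

[5] Davis, D., and Yin, W., "A three-operator splitting scheme and its optimization applications," *Set-Valued and Variational Analysis* **25** (2017), 829–858.

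[6] Drori, Y., and Taylor, A., "On the oracle complexity of smooth strongly convex minimization," *J. Complexity* **68** (2022), 101590.

[7] Evens, B., Latafat, P., and Patrinos, P., "Spingarn's method and progressive decoupling beyond elicitable monotonicity," arXiv:2504.00836, 2025.

[8] Minty, G. J., "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical J.* **29** (1962), 341–346.

[9] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Ouyang, Y., and Xu, Y., "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming* **185** (2021), 1–35.

[11] Park, J., and Ryu, E. K., "Exact optimal accelerated complexity for fixed-point iterations," *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[12] Rockafellar, R. T., "Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity," *Set-Valued and Variational Analysis* **27** (2019), 863–893.

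[13] Rockafellar, R. T., and Wets, R. J-B, "Scenarios and policy aggregation in optimization under uncertainty," *Mathematics of Operations Research* **16** (1991), 119–147.

[14] Spingarn, J. E., "Partial inverse of a monotone operator," *Applied Mathematics and Optimization* **10** (1983), 247–265.

[15] Sun, J., and Zhang, M., "The elicited progressive decoupling algorithm: a note on the rate of convergence and a preliminary numerical experiment on the choice of parameters," *Set-Valued and Variational Analysis* **29** (2021), 997–1018.

[16] Taylor, A., and Drori, Y., "An optimal gradient method for smooth strongly convex minimization," *Mathematical Programming* **199** (2023), 557–594.
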